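# Near-Optimal Regret for Online k-Constrained Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online k-constrained bipartite matching problem, a perfect matching of $K_{n,n}$ is chosen in each of $T$ time slots, and at most $k\ge2$ edges may be replaced per slot. We study the expected regret of randomized algorithms when the weights lie in $[0,1]$ and are chosen obliviously. The benchmark is the best offline schedule that installs at most $P$ edges in total, where $n\le P\le nT$. If the weights of a slot are revealed after the decision, the minimax regret is $\min\{nT,\sqrt{nTP}+nP/k\}$ up to factors polylogarithmic in $nT$. Up to these factors the constraint has only an additive cost, although replacing a whole matching takes at least $n/k$ slots. If the weights are revealed before the decision, an online algorithm earns a $1-12/n$ fraction of the weight of every schedule, less $O((n/k)\log^3 n)$ for each edge that the schedule installs. For large $n$ and $k\le n/4$, this price is optimal up to logarithmic factors. The main tool is a rounding scheme that never exceeds $k$ changes and, in expectation, follows a slowly varying fractional assignment without delay.

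## I. Introduction

Many time-slotted systems assign $n$ resources to $n$ demands and can afford only a few reassignments per slot. Berger, Gross and Harks [1] modeled this as the *online k-constrained bipartite matching problem*. They showed that the best deterministic competitive ratio lies between $\lfloor k/2\rfloor/n$ and $k/n$. Their negative example places all weight in one unforeseeable slot, and their simulations show much smaller losses. The ratio therefore leaves open how well a constrained scheduler can follow good assignments that persist for some time.

We answer this question in terms of regret. Without the constraint, the regret against the best fixed matching is $O(n\sqrt{T\log n})$ [3], [4]. The algorithms that achieve this may replace the whole matching in one slot. Under the constraint, such a replacement takes $\tau\approx n/k$ slots. The standard remedy is to treat blocks of $\tau$ slots as single rounds [5]. This multiplies the regret bound by $\sqrt\tau$, even if the transitions are free. For prediction with a true delay of $\tau$ slots, this factor is unavoidable [6].

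We show that the k-constraint is much milder than a delay. The factor $\sqrt{n/k}$ can be removed, even for $k=2$.

### A. Illustrating Example

Consider the OFDMA down-link of [1]. A base station assigns $n$ channels to $n$ terminals, and its control channel can announce $k$ reassignments per frame. The weight of an edge is the normalized rate of a terminal on a channel.

Suppose that the good edges form one long cycle, the union of two perfect matchings $A$ and $B$. A fractional scheduler can respond to each measurement by shifting a little mass from $A$ to $B$. An integral scheduler can imitate it by using $B$ on a random arc of the cycle and moving one end of the arc. This costs one bad edge.

With many candidate matchings, the arcs of different cycles cut each other and bad edges accumulate. Our scheme works on one transition at a time. It replaces a *base* matching slowly, and between replacements it makes *excursions* toward other matchings and returns. The duration of the excursions is random. Averaged over this choice, they exactly cancel the lag of the base.

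### B. Contributions and Organization of the Paper

Throughout, weights lie in $[0,1]$ and are fixed independently of the algorithm's random choices. Guarantees on weight hold in expectation. The k-constraint holds with certainty.

In Section II we prove the rounding theorem (Theorem 1). In Section III we combine it with a fractional algorithm and obtain the following results.

- Suppose that the current weights are known before each decision, as in [1]. Then one algorithm achieves a $1-12/n$ fraction of the weight of every offline schedule, less a price of $O(\frac nk\log n\log^2\frac{2n}k)$ per installed edge (Theorem 3). For $n\ge96$ and $k\le n/4$, a price of $\Omega(\frac nk\log n)$ is necessary (Theorem 2).
- Suppose that the weights are known only afterwards. Then the minimax regret is $\tilde\Theta(\min\{nT,\sqrt{nTP}+nP/k\})$ for all $2\le k\le n$ and $n\le P\le nT$ (Theorem 4 and Corollary 1). The tilde hides factors polylogarithmic in $nT$.

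For example, with $k=2$ and $T=n^2$, the regret against a fixed matching is $\tilde O(n^2)$. The blocking bound is $\tilde O(n^{5/2})$.

Section IV gives two applications. One is a range of parameters in which the constraint does not even change the leading constant of the regret. The other compares an online scheduler with an offline scheduler that has a smaller budget. Section V discusses related work, and Section VI concludes.

## II. Following a Fractional Assignment with k Changes per Slot

Fix $2\le k\le n$. We call the two sides of $K_{n,n}$ rows and columns, and identify perfect matchings with permutation matrices. We write $M(u)$ for the column matched to row $u$, $J$ for the all-ones matrix, and $\langle w,x\rangle=\sum_{u,v}w_{uv}x_{uv}$. An initial perfect matching $M^0$ is given. A sequence $M^1,M^2,\dots$ is *k-constrained* if $|M^t\setminus M^{t-1}|\le k$ for all $t\ge1$.

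Let $m$ be the smallest power of two with $m\ge n/\lfloor k/2\rfloor$. Then

$$2\le m<6n/k .$$

We first move from one matching to another in $m$ slots.

**Lemma 1.** For perfect matchings $A,B$ there is a random k-constrained sequence $A=H_0,H_1,\dots,H_m=B$ such that, entrywise,

$$\mathbb E H_a\ \ge\ \Big(1-\frac am\Big)A+\frac am B-\frac2n A\qquad(0<a<m).$$

*Proof:* Define a permutation $\psi$ of the rows by $A(\psi(u))=B(u)$. List each cycle of $\psi$, including fixed points, as $u,\psi(u),\psi^2(u),\dots$, starting at a uniformly random element. Place these lists one after another around a circle. Process the rows in circular order from an independent, uniformly random position. To process $u$, swap its column with that of the row currently holding $B(u)$. This changes at most two edges and does not disturb any row processed earlier.

Consider the state after $j$ steps. Each row has been processed with probability $j/n$, and a processed row $u$ holds $B(u)$. An unprocessed row $u$ still holds $A(u)$ unless $\psi^{-1}(u)$ has been processed. In that case, call $u$ *stray*.

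The processed rows meet each cycle of $\psi$ in a cyclic interval. Hence a cycle of length $\ell$ has at most one stray row. It has one only if an end of the processed arc lies in one of the $\ell-1$ inner gaps of its list. This has probability at most $2(\ell-1)/n$. Since the list was randomly rotated, all rows of the cycle are equally likely to be stray. Each row is therefore stray with probability at most $2/n$. The expected matching is at least $(1-j/n-2/n)A+(j/n)B$.

Let $\xi$ be an independent uniform number in $[0,1)$. Let $H_a$ be the matching after $\lfloor an/m+\xi\rfloor$ steps. This number has expectation $an/m$. It increases by at most $\lceil n/m\rceil\le\lfloor k/2\rfloor$ when $a$ increases by one. ∎

We call such a sequence a *transition*, and $H_1,\dots,H_{m-1}$ its *inner* matchings.

Our fractional assignments will be nonnegative matrices with unit row sums, that is, row-stochastic matrices. Their columns may be overloaded. Write $\mathrm{col}_v(x)$ for the sum of column $v$, and define the *excess*

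$$\mathrm{ex}(x)=\sum_v(\mathrm{col}_v(x)-1)_+=\tfrac12\sum_v|\mathrm{col}_v(x)-1| .$$

The next lemma uses the repair step of [16].

**Lemma 2.** For every row-stochastic $x$ there is a random perfect matching $\mathrm{Sample}(x)$ such that

$$\big|\mathbb E\langle w,\mathrm{Sample}(x)\rangle-\langle w,x\rangle\big|\le \mathrm{ex}(x)\qquad\text{for all }w\in[0,1]^{n\times n}.$$

*Proof:* Scale every overloaded column down to sum one. This removes total mass $\mathrm{ex}(x)$. The resulting row deficits $r_u$ sum to $\mathrm{ex}(x)$, and so do the column deficits $r'_v$. If the excess is positive, add $r_ur'_v/\mathrm{ex}(x)$ to entry $(u,v)$. The result is doubly stochastic. By Birkhoff's theorem it is the expectation of a random perfect matching. The removed mass and the added mass each have weight in $[0,\mathrm{ex}(x)]$. ∎

A sequence $(x^t)$ of positive row-stochastic matrices is *$\gamma$-slow* if $x^t=J/n$ for $t\le0$ and, for all $t,u,v$,

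$$e^{-\gamma}\le x^t_{uv}/x^{t-1}_{uv}\le e^{\gamma}.$$

We now describe the rounding scheme. Fix a power of two $D=2^L\ge m$. The scheme has period $2D$. For $1\le i\le L$, an excursion of *level* $i$ lasts $2^i$ slots. Its progress along a transition at age $a$ is

$$e_i(a)=\frac{\min\{a+1,\ 2^i-1-a,\ m\}}m\qquad(0\le a<2^i).$$

The share of a base matching at age $a$ is

$$e_{L+1}(a)=\frac{\min\{a+1,\ 2D+m-1-a,\ m\}}m\qquad(0\le a<2D+m).$$

These functions are zero outside the stated ranges. Put $\alpha_i=\sum_ae_i(a)$ and $h_i=e_i/\alpha_i$. Then $h_1$ is the unit mass at $0$. Also $\alpha_{L+1}=2D$, because $e_{L+1}(a)+e_{L+1}(a+2D)=1$ for $0\le a<2D$.

Write $(h*y)^t=\sum_{a\ge0}h(a)y^{t-a}$. Define successive averages of the input by $y_0=x$ and $y_i=h_i*y_{i-1}$ for $1\le i\le L+1$. For $1\le i\le L$, set

$$c_i=y_{i-1}-h_{i+1}*y_{i-1},\qquad N_i=\max\{1,m/2^i\},\qquad \kappa_i=\frac{2DL}{N_i\alpha_i}.$$

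Convolutions commute, so $h_i*c_i=y_i-y_{i+1}$. Since $y_1=x$, we obtain

$$h_{L+1}*y_L+\sum_{i=1}^Lh_i*c_i=x. \tag{1}$$

The base will supply the first term, and excursions of level $i$ will supply $h_i*c_i$.

> **Algorithm 1.** Rounding with at most $k$ changes per slot.
>
> **Require:** $M^0$, $D=2^L\ge m$, and a $\gamma$-slow sequence with $\gamma\le1/(64DL)$, revealed online.
>
> **Ensure:** A k-constrained sequence in which $M^t$ uses no input later than $x^t$.
>
> 1. Draw a level $I\in\{1,\dots,L\}$ and a phase $\varphi\in\{0,\dots,2D-1\}$ independently and uniformly. A period starts at every integer slot $s\equiv\varphi\pmod{2D}$. Perform Steps 2–4 in each period.
> 2. At slot $s$, draw a new base $B=\mathrm{Sample}(y_L^s)$. In slots $s,\dots,s+m-1$, play $H_1,\dots,H_m$ of a transition from the old base to $B$.
> 3. At each slot $r=s+D+j2^I$ with $0\le j<N_I$, draw $Z=\mathrm{Sample}(y_L^s+\kappa_Ic_I^r)$ and a transition from $B$ to $Z$. In slot $r+a$, for $0\le a<2^I$, play its matching $H_{m\,e_I(a)}$.
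> 4. In the remaining slots of the period, play $B$.
>
> Each sample and transition uses fresh randomness. Every sample due at a slot $\le0$ is replaced by $M^0$.

**Theorem 1.** Let $(x^t)$ be a fixed $\gamma$-slow sequence with $\gamma\le1/(64DL)$. Algorithm 1 is well defined and its output is k-constrained. For every fixed sequence $w^1,\dots,w^T\in[0,1]^{n\times n}$,

$$\mathbb E\sum_{t=1}^T\langle w^t,M^t\rangle\ \ge\ \Big(1-\frac{6m}{nD}\Big)\sum_{t=1}^T\langle w^t,x^t\rangle-(2L+2)\sum_{t=1}^T\mathrm{ex}(x^t)-3Dn .$$

*Proof:* We first check that the matrices sampled in Step 3 are row-stochastic. Their row sums are one, so only nonnegativity is in question.

With $q=2^{i-1}$, we have $\sum_{a=0}^{2q-1}\min\{a+1,2q-1-a\}=q^2$. If $2^i\le m$, this gives $N_i\alpha_i=q/2$. Otherwise $q\ge m$, and $\min\{z,m\}/m\ge z/q$ for $0\le z\le q$ gives $\alpha_i\ge q$. In both cases

$$\kappa_i\le 8DL/2^i. \tag{2}$$

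For $i\le L$, the matrix $y_i^t$ is an average of matrices $x^{t'}$ with $t-2^{i+1}<t'\le t$. The support of $h_{i+1}$ lies in $[0,3\cdot2^i)$. Thus $c_i^r$ is a difference of two averages over the window $(r-4\cdot2^i,r]$. This window and the window of $y_L^s$ both lie in $(r-4D,r]$. There each entry of $x$ varies by a factor of at most $e^{4D\gamma}\le2$. Entrywise, therefore,

$$|c_i^r|\le\big(1-e^{-4\cdot2^i\gamma}\big)\,2y_L^s\le8\cdot2^i\gamma\,y_L^s .$$

By (2), $\kappa_i|c_i^r|\le64DL\gamma\,y_L^s\le y_L^s$. This proves nonnegativity.

The base transition fits into the first $D$ slots of a period. The excursions take $N_I2^I=\max\{m,2^I\}\le D$ slots. Each moves at most one position per slot along its transition and ends at the base. The matching in slot $0$ is $M^0$. The output is therefore k-constrained.

We now bound its weight. Let $t>3D$, so that the samples used in slot $t$ were drawn at positive slots. Condition on $I$ and $\varphi$. By Lemmas 1 and 2, the expected weight is at least $\langle w^t,Y^t\rangle$ minus a repair loss and a loss from stray rows, where

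$$Y^t=\sum_s e_{L+1}(t-s)\,y_L^s+\sum_r e_I(t-r)\,\kappa_Ic_I^r .$$

Here $s$ ranges over the starts of periods and $r$ over the starts of excursions. During a base transition, $Y^t$ is the appropriate mixture of the two base matrices. During an excursion with progress $\lambda$, it equals $(1-\lambda)y_L^s+\lambda(y_L^s+\kappa_Ic_I^r)$.

A given slot starts a period with probability $1/(2D)$. It starts an excursion of level $i$ with probability $N_i/(2DL)$. By the definition of $\kappa_i$ and by (1),

$$\mathbb EY^t=(h_{L+1}*y_L)^t+\sum_{i=1}^L(h_i*c_i)^t=x^t. \tag{3}$$

*Repair loss.* Put $\nu_0^t=\mathrm{ex}(x^t)$, $\nu_i=h_i*\nu_{i-1}$, and $\mu_i=\nu_{i-1}+h_{i+1}*\nu_{i-1}$. The triangle inequality gives

$$\mathrm{ex}(y_L^s)\le\nu_L^s,\qquad \mathrm{ex}(y_L^s+\kappa_ic_i^r)\le\nu_L^s+\kappa_i\mu_i^r .$$

The conditional repair loss is thus at most $\sum_se_{L+1}(t-s)\nu_L^s+\sum_re_I(t-r)\kappa_I\mu_I^r$. As in (3), this has expectation

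$$(h_{L+1}*\nu_L)^t+\sum_{i=1}^L(h_i*\mu_i)^t .$$

Let $V=\sum_{t=1}^T\nu_0^t$. The sequence $\nu_0$ is nonnegative and vanishes for $t\le0$. Averaging over past slots therefore cannot increase its sum up to $T$. The total repair loss is at most $(2L+1)V$.

*Stray rows.* This loss occurs only when an inner matching is played. A period has at most $m$ such slots in Step 2 and at most $2m$ in Step 3. Slot $t$ is one of them with probability at most $3m/(2D)$.

In that case, the transition begins at the base drawn at the unique period start $s$ with $m\le t-s<2D+m$. We have $y_L^s\le e^{5D\gamma}x^t\le2x^t$. By Lemmas 1 and 2, the loss is at most

$$\frac2n\big(\langle w^t,y_L^s\rangle+\nu_L^s\big)\le\frac4n\langle w^t,x^t\rangle+\nu_L^s .$$

The first term contributes at most $\frac{6m}{nD}\langle w^t,x^t\rangle$ in expectation. We charge the second term in every slot. Since $t-s$ is uniform on $2D$ consecutive values, it contributes at most $V$ in total.

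Ignoring the first $3D$ slots costs at most $3Dn$. Adding the losses proves the theorem. ∎

## III. Regret in the Online k-Constrained Matching Problem

An instance is a sequence $\sigma=(w^1,\dots,w^T)$ with $w^t\in[0,1]^{n\times n}$. An online algorithm outputs a k-constrained sequence, whose total weight is $\mathrm{ALG}(\sigma)$. In the *informed* model, which is that of [1], it sees $w^t$ before choosing $M^t$. In the *blind* model, it sees $w^t$ afterwards.

A *schedule* is any sequence $S=(S^1,\dots,S^T)$ of perfect matchings. It need not be k-constrained. Its weight and its number of installed edges are

$$w(S)=\sum_{t=1}^T\langle w^t,S^t\rangle,\qquad P(S)=n+\sum_{t=2}^T|S^t\setminus S^{t-1}| .$$

For $n\le P\le nT$, the *P-regret* of an algorithm is the supremum of $w(S)-\mathbb E\,\mathrm{ALG}(\sigma)$ over all $\sigma$ and all $S$ with $P(S)\le P$. The case $P=n$ compares with the best fixed matching. The *minimax* P-regret is the infimum over online algorithms.

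Randomization and an oblivious input are necessary. Following the idea of [1, Theorem 3], an adversary who sees $M^{t-1}$ can set $w^t=J-M^{t-1}$. The algorithm then earns at most $kT$, while a uniformly random fixed matching earns $(n-1)T$ on average.

### A. Lower Bounds

**Theorem 2.** Let $n\le P\le nT$.

(a) If $k\le n/4$, every algorithm in either model has P-regret $\Omega(\min\{nT,\frac nkP\log n\})$. Moreover, a guarantee $\mathbb E\,\mathrm{ALG}(\sigma)\ge\frac78w(S)-\pi P(S)$ for all horizons, instances and schedules requires $\pi=\Omega(\frac nk\log n)$.

(b) In the blind model, every algorithm has P-regret at least $\sqrt{nTP/32}$.

*Proof:* It suffices to give random instances with the stated expected losses.

(a) Let $b=\lfloor\log_2n\rfloor$ and $\ell=\lfloor n/(4k)\rfloor$. The *shift* of edge $(u,v)$ is $(v-u)\bmod n$. A *block* consists of $b$ stages of $\ell$ slots each. Draw $z$ uniformly from $\{0,\dots,2^b-1\}$. In stage $j$, an edge has weight one if its shift is congruent to $z$ modulo $2^j$, and weight zero otherwise. The matching with shift $z$ earns $n$ in every slot.

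Given the history before stage $j$, each edge has weight one in that stage with probability at most $1/2$. The matching held just before the stage thus has expected weight at most $n/2$. At most $\ell k\le n/4$ edges change during the stage. The algorithm therefore earns at most $3n/4$ per slot in expectation.

Concatenate $\lfloor P/n\rfloor$ independent blocks. Truncate the sequence at $T$, or pad it with zero weights. The expected regret is at least $\frac n4\min\{T,b\ell\lfloor P/n\rfloor\}$. For the second claim, a single block gives $\frac34nb\ell\ge\frac78nb\ell-\pi n$, so $\pi\ge b\ell/8$.

(b) Fix two disjoint perfect matchings. In each slot a fair coin selects one of them, and exactly its edges have weight one. A blind algorithm earns at most $n/2$ per slot in expectation.

Use $g=\lfloor P/n\rfloor$ intervals of $\ell=\lfloor T/g\rfloor$ slots, followed by zero weights. A sum of $\ell$ independent fair signs has expected absolute value at least $\sqrt{\ell/2}$, by Khintchine's inequality. The better matching in an interval therefore earns at least $n\ell/2+n\sqrt{\ell/8}$ in expectation. The regret is at least $gn\sqrt{\ell/8}\ge\sqrt{nTP/32}$. ∎

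### B. A Slowly Varying Fractional Solution

Theorem 1 needs every entry to change by only a small factor. Exact projection onto the doubly stochastic matrices does not guarantee this, because the scaling factors can accumulate along long paths. We instead charge bounded prices for overloaded columns.

Fix $\eta,C>0$ and $0<\theta<1/n$. Let $\mathcal X$ be the set of row-stochastic matrices with all entries at least $\theta$. Write $\mathrm{KL}(x\|y)=\sum_{u,v}x_{uv}\ln(x_{uv}/y_{uv})$. For column prices $p$, let $w-p$ be the matrix with entries $w_{uv}-p_v$.

> **Algorithm 2.** Multiplicative weights with bounded prices.
>
> 1. Set $x^t=J/n$ for $t\le0$.
> 2. On receiving $w^t$, choose $p^t\in[0,C]^n$ minimizing
> $$F_t(p)=\sum_vp_v+\max_{x\in\mathcal X}\Big\{\langle w^t-p,x\rangle-\tfrac1\eta\mathrm{KL}(x\|x^{t-1})\Big\}.$$
> 3. Let $x^t$ be the maximizer for $p=p^t$.

**Lemma 3.** The sequence $(x^t)$ is $\eta(C+1)$-slow. For a schedule $S$, let $\Lambda_S=n\ln n+(P(S)-n)\ln(1/\theta)$. Then

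$$\sum_{t=1}^T\big(\langle w^t,x^t\rangle-C\,\mathrm{ex}(x^t)\big)\ge(1-n\theta)\,w(S)-\frac{\Lambda_S}\eta, \tag{4}$$

$$\sum_{t=1}^T\big(\langle w^t,x^{t-1}\rangle-C\,\mathrm{ex}(x^{t-1})\big)\ge(1-n\theta)\,w(S)-\frac{\Lambda_S}\eta-\frac{\eta nT}8. \tag{5}$$

*Proof:* The optimality conditions for the inner maximum give

$$x^t_{uv}=\max\big\{\theta,\ \rho_u\,x^{t-1}_{uv}\,e^{\eta(w^t_{uv}-p^t_v)}\big\}$$

for some $\rho_u>0$. If $\rho_u>e^{\eta C}$, every entry of row $u$ increases. If $\rho_u<e^{-\eta}$, no entry increases and every entry above $\theta$ decreases. Such an entry exists because $n\theta<1$. Both cases contradict the unit row sum. Hence $e^{-\eta}\le\rho_u\le e^{\eta C}$, which proves slowness.

The inner maximizer is unique, so $F_t$ is convex and differentiable. Its partial derivatives at $p^t$ are $1-\mathrm{col}_v(x^t)$. Thus $p^t_v=C$ on overloaded columns and $p^t_v=0$ on underloaded ones. It follows that

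$$\sum_vp^t_v\big(\mathrm{col}_v(x^t)-1\big)=C\,\mathrm{ex}(x^t). \tag{6}$$

The matrix $U^t=(1-n\theta)S^t+\theta J$ is doubly stochastic and belongs to $\mathcal X$. With entrywise logarithms, first-order optimality gives

$$\big\langle\eta(w^t-p^t)-\ln x^t+\ln x^{t-1},\ U^t-x^t\big\rangle\le0 .$$

By (6), this is the same as

$$\eta\big(\langle w^t,U^t-x^t\rangle+C\,\mathrm{ex}(x^t)\big)\le\langle U^t,\ln x^t-\ln x^{t-1}\rangle-\mathrm{KL}(x^t\|x^{t-1}). \tag{7}$$

The first terms on the right sum to

$$\langle U^T,\ln x^T\rangle+n\ln n+\sum_{t<T}\langle U^t-U^{t+1},\ln x^t\rangle\le\Lambda_S .$$

Here we used that $\ln x^T\le0$ and that each row changed by $S$ contributes at most $\ln(1/\theta)$. Since $\mathrm{KL}\ge0$ and $\sum_t\langle w^t,U^t\rangle\ge(1-n\theta)w(S)$, summing (7) proves (4).

For (5), let $d_u$ be the total variation distance between row $u$ of $x^t$ and row $u$ of $x^{t-1}$. Pinsker's inequality gives

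$$\langle w^t,x^t-x^{t-1}\rangle-\tfrac1\eta\mathrm{KL}(x^t\|x^{t-1})\le\sum_u\Big(d_u-\frac{2d_u^2}\eta\Big)\le\frac{\eta n}8 .$$

Combine this with (7) and sum over $t$. Since $\mathrm{ex}(x^0)=0$, we have $\sum_t\mathrm{ex}(x^{t-1})\le\sum_t\mathrm{ex}(x^t)$, and (5) follows. ∎

The right sides of (4) and (5) do not depend on $C$. We can therefore make the prices large enough to pay for all repairs in Theorem 1.

Exact minimization of $F_t$ is not needed. Slowness holds for every $p\in[0,C]^n$, and an error of $1/t^2$ in (6) costs at most $2$ in total. This error is the Frank–Wolfe gap of $F_t$, whose gradient is $\eta n$-Lipschitz. The conditional gradient method [21] reaches this accuracy in polynomially many iterations.

### C. Regret Bounds

From now on let $C=4L+4$. Since $C+1\le9L$, the output of Algorithm 2 satisfies the hypothesis of Theorem 1 whenever

$$576\,DL^2\eta\le1. \tag{8}$$

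**Theorem 3.** In the informed model there is a randomized k-constrained algorithm such that, for every $T$, every instance $\sigma$ and every schedule $S$,

$$\mathbb E\,\mathrm{ALG}(\sigma)\ \ge\ \Big(1-\frac{12}n\Big)w(S)-O\Big(\frac nk\log n\,\log^2\frac{2n}k\Big)P(S).$$

The algorithm needs neither $T$ nor a bound on $P(S)$.

*Proof:* The claim is trivial for $n\le12$. Otherwise take $D=m$, $\theta=1/n^2$ and $\eta=1/(576mL^2)$. Feed the output of Algorithm 2 to Algorithm 1. Since $2L+2\le(1-6/n)C$, Theorem 1 and (4) give

$$\mathbb E\,\mathrm{ALG}(\sigma)\ge\Big(1-\frac6n\Big)\Big(\Big(1-\frac1n\Big)w(S)-\frac{\Lambda_S}\eta\Big)-3mn .$$

Now use $\Lambda_S\le2P(S)\ln n$, $n\le P(S)$, $m<6n/k$ and $L=\log_2m$. ∎

Since $w(S)\le nT$, the factor $1-12/n$ costs at most $12T$. By Theorem 2(a), the informed minimax P-regret is therefore $\tilde\Theta(\min\{nT,nP/k\})$ whenever $k\le n/4$ and $P\ge kT/n$.

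**Theorem 4.** Let $T$ and $n\le P\le nT$ be given, and put $\Lambda=n\ln n+(P-n)\ln(2nT)$. In the blind model there is a randomized k-constrained algorithm with P-regret at most

$$\Big(1+\frac1{\ln n}+O\Big(\frac{\log^2(nT)}k\Big)\Big)\sqrt{\frac{nT\Lambda}2}\ +\ O\Big(\frac nk\,\Lambda\log^2\frac{2n}k\Big).$$

*Proof:* Set $\theta=1/(2nT)$ and $\eta=\min\{\eta_1,\eta_2\}$, where

$$\eta_1=\sqrt{\frac{8\Lambda}{nT}},\qquad\eta_2=\frac1{576\,m(\log_2m)^2}.$$

Let $D=2^L$ be the largest power of two satisfying (8). Then $D\ge m$ and $L=O(\log(nT))$. Maximality gives $1/D<1152\,\eta(L+1)^2$.

Feed Algorithm 1 the shifted sequence whose term in slot $t$ is $x^{t-1}$. This term is available in the blind model. By Theorem 1 and (5), the P-regret is at most

$$\frac\Lambda\eta+\frac{\eta nT}8+\frac{6mT}D+3Dn+\frac n2 .$$

The third term is $O(\eta nT\log^2(nT)/k)$. By (8), the fourth is at most $n/\eta\le\Lambda/(\eta\ln n)$. The last is $O(\Lambda)$. The theorem now follows from $\eta\le\eta_1$, from $1/\eta\le1/\eta_1+1/\eta_2$, and from

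$$\frac\Lambda{\eta_1}=\frac{\eta_1nT}8=\frac12\sqrt{\frac{nT\Lambda}2}.\qquad∎$$

**Corollary 1.** For all $2\le k\le n$ and $n\le P\le nT$, the blind minimax P-regret is

$$\tilde\Theta\Big(\min\Big\{nT,\ \sqrt{nTP}+\frac{nP}k\Big\}\Big).$$

*Proof:* The upper bound follows from Theorem 4, the inequality $\Lambda\le P\ln(2nT)$, and the trivial bound $nT$. For $k\le n/4$, Theorem 2 gives the lower bound. For $k>n/4$, we have $nP/k\le4P\le4\sqrt{nTP}$, so Theorem 2(b) suffices. ∎

## IV. Application: The Size of the Signaling Budget

We first ask how large the budget must be for a scheduler to learn as fast as an unconstrained one. For long enough horizons, a polylogarithmic budget suffices.

**Corollary 2.** Let $n\to\infty$, and suppose that

$$\log^2(nT)=o(k)\qquad\text{and}\qquad (n/k)^2\log^4(2n/k)\,\log n=o(T).$$

Then the blind minimax regret against a fixed matching is $(1+o(1))\,n\sqrt{(T\ln n)/2}$, both with and without the k-constraint.

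*Proof:* The upper bound is Theorem 4 with $P=n$.

For the lower bound, let all weights be independent fair bits. Every blind algorithm, constrained or not, earns $nT/2$ in expectation. Build a fixed matching row by row, giving each row its best unused column. A row with $r$ available columns earns the maximum of $r$ independent $\mathrm{Bin}(T,1/2)$ variables. This has expectation at least $T/2$.

Fix $0<\varepsilon<1$. Since $\ln n=o(T)$, the moderate deviation estimate for the binomial distribution gives

$$\Pr\Big[\mathrm{Bin}(T,\tfrac12)\ge\tfrac T2+(1-\varepsilon)\sqrt{(T\ln n)/2}\Big]=n^{-(1-\varepsilon)^2+o(1)} .$$

For $r\ge\varepsilon n$, the maximum reaches this threshold with probability $1-o(1)$. Its expected shortfall below $T/2$ is at most $\sqrt T$. The expected regret is thus at least $((1-\varepsilon)^2-o(1))\,n\sqrt{(T\ln n)/2}$. Let $\varepsilon\to0$. ∎

Next we return to the offline problem of [1]. Let $\mathrm{OPT}_{k'}(\sigma)$ be the largest weight of a $k'$-constrained sequence starting from $M^0$.

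**Corollary 3.** Let $2\le k'\le k\le n/4$ and $T\ge12n/k'$. In the informed model, the algorithm of Theorem 3 satisfies

$$\frac{\mathrm{OPT}_{k'}(\sigma)-\mathbb E\,\mathrm{ALG}(\sigma)}{nT}\le O\Big(\frac{k'}k\log n\,\log^2\frac{2n}k\Big).$$

For every k-constrained online algorithm, the left side is $\Omega(\min\{1,\frac{k'}k\log n\})$ on some instance.

*Proof:* A $k'$-constrained schedule installs at most $n+k'T\le2k'T$ edges. The upper bound follows from Theorem 3.

For the lower bound, use independent blocks from the proof of Theorem 2(a). Precede each block by $m'$ slots of zero weights, where $m'<6n/k'$ is the length of a transition with budget $k'$. By Lemma 1, the offline scheduler can reach the best matching before each block starts. Truncate at $T\ge2m'$.

If $T<m'+b\ell$, at least $T/2$ slots belong to a block. Otherwise at least $Tb\ell/(2(m'+b\ell))$ do. Each such slot costs the online algorithm at least $n/4$ in expectation. Since $b\ell/m'=\Omega(\frac{k'}k\log n)$, the claim follows. ∎

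## V. Related Work

The k-constrained problem was introduced in [1] and studied further in [2]. Both papers measure online algorithms by their competitive ratio. We know of no earlier regret analysis for this model.

Unconstrained learning of permutations is treated in [3], [4]. Lazy algorithms and switching budgets [7]–[9] limit how often a decision changes, but one switch may replace every edge. Comparisons with an offline solution that pays for movement appear in [10] for experts and in [11] for matroids. Multistage matching [12] and the dynamic matching algorithms of [13] also charge for total movement. Our bounds hold under a hard limit in every slot.

Several ingredients of our proofs are known. Gradual transitions between matchings were used to control worst-case recourse in [14]. Random exchanges along pieces of alternating cycles occur in [15]. Lemma 2 uses the repair procedure of [16]. Algorithm 2 is composite mirror descent [17], with a penalty replacing a constraint as in [18] and a lower bound on the entries as in [19]. Sampling one level of a telescoping sum is familiar from unbiased multilevel estimation [20]. The lower bounds adapt standard constructions for expert advice [22].

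The new step is Algorithm 1. It realizes signed corrections at all time scales as feasible excursions from one base matching. This removes the delay that gradual transitions would otherwise cause.

## VI. Conclusions

For bounded, oblivious weights, a limit of $k$ reassignments per slot costs $\tilde O(n/k)$ additional regret for each edge installed by the benchmark, up to logarithmic factors in the remaining term. In the blind model this determines the minimax regret, up to logarithmic factors, for all $2\le k\le n$ and $n\le P\le nT$.

Some questions remain open. The bounds on the price per edge differ by a factor of $\log^2(2n/k)$. We have not determined the informed minimax regret when $P<kT/n$ or $k>n/4$. Our guarantees hold only in expectation, and we have neither optimized the constants nor evaluated the algorithms numerically.
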